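# Worst Case Guarantees on a Matroid When Utility Is Measured from the Worst Base

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of $n$ agents must choose one base of a matroid. [Gourvès et al., 2013] guarantee agent $i$ a fraction $W_n(\alpha_i)$ of the utility of her best base, where $\alpha_i$ is her largest normalized value for an element. Their function $W_n$ improves on Hill's function $V_n$. We ask how far this result extends when utility is measured from the agent's worst base instead of from zero, and $\alpha_i$ is the largest normalized effect of one exchange. For indivisible goods this changes nothing.

For every $n\ge2$ and every $\alpha$, we construct a spanning tree instance in which no base gives every agent more than $V_n(\alpha)$. The whole improvement of $W_n$ over $V_n$ is therefore lost. On strongly base orderable matroids the example is optimal for two agents, and optimal up to $(n-1)\alpha^2$ for $n$ agents.

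The example uses four utility values. With two values per connected component, we prove that $W_n$ survives on every matroid representable in characteristic zero. On these matroids and for arbitrary utilities, a positive utility can be guaranteed exactly when $\alpha<1/(n-1)$, and every agent can get at least $1/n-\sqrt{2\alpha_i\ln n/n}$. The positive results are existence results.

## 1 Introduction

When indivisible goods are shared among $n$ agents, the utility that can be promised to an agent depends on the weight of her most valuable good. Suppose that this good is worth a fraction $\alpha_i$ of her total. She can then be promised $V_n(\alpha_i)$, where $V_n$ is a nonincreasing function [Hill, 1987; Demko and Hill, 1988; Markakis and Psomas, 2011]. [Gourvès et al., 2013] replaced $V_n$ by a larger, nonmonotonic function $W_n$. They also extended the guarantee to the choice of a common base of a matroid, such as a spanning tree or a schedule.

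Their guarantee compares the chosen base with the agent's best base, and takes zero as the origin of utilities. For goods this origin is natural, since an agent may receive nothing. In a matroid, even the worst base may have a large utility. Adding a large constant to the utility of every element leaves an agent's preferences over bases unchanged, yet every base then meets her guarantee. For the same reason, the guarantee has no canonical meaning for agents who want a spanning tree of minimum cost.

A more demanding normalization gives utility 0 to the agent's worst base and utility 1 to her best base. The role of a single good is played by a single exchange of elements. On indivisible goods, the two normalizations coincide. We study which guarantees survive on other matroids. Write
$$L_n(\alpha)=\frac{1-(n-1)\alpha}{n}.$$

Our first result is a limit. For all $n\geq 2$ and $\alpha$, no guarantee above $V_n(\alpha)$ is possible, even on a matroid that is both graphic and strongly base orderable (Theorem 1). For two agents and $\alpha=1/2$, the bound is $1/3$, whereas $W_2(1/2)=1/2$.

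The other results show how close one can come to this limit, and when it can be passed.

- On strongly base orderable matroids, which include transversal matroids, every agent can get $L_n(\alpha_i)$ (Theorem 2). This equals $V_n(\alpha_i)$ when $\alpha_i=1/(pn-1)$ for an integer $p\ge1$. It is within $(n-1)\alpha_i^2$ of $V_n(\alpha_i)$ whenever the latter is positive. Two agents can get $V_2(\alpha_i)$.
- On matroids representable in characteristic zero, which include graphic matroids, $W_n(\alpha_i)$ can be guaranteed if each utility takes at most two values on each connected component. Indivisible goods are then exactly the worst case (Theorem 3).
- On the same matroids and for arbitrary utilities, all agents with $\alpha_i<1/(n-1)$ can avoid their worst bases simultaneously, and this threshold is sharp. Every agent can also get $(1-\sqrt{2n\alpha_i\ln n})/n$ (Theorem 4).

The algorithm of [Gourvès et al., 2013] lets each agent reserve a few elements. This is no longer enough, because a valuable element may belong to a worst base. In Theorem 3, an agent's reservations become the factors of a polynomial that must not vanish on the chosen base.

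Section 2 reviews related work. Section 3 contains the notions on matroids and an exchange lemma, and Section 4 defines the model. The results are proved in Section 5, and Section 6 lists what remains open.

## 2 Related work

The journal version of [Gourvès et al., 2013] is [Gourvès et al., 2015]. For indivisible bads, [Li et al., 2024] computed the exact analogue of Hill's function, and [Li et al., 2026] showed that it can be guaranteed to all agents at once. Fair choices of a base were studied by [Conitzer et al., 2017] for partition matroids, and by [Fain et al., 2018] and [Gourvès and Monnot, 2019] for general matroids. These guarantees take zero as the origin.

Measuring a solution between the worst and the best feasible values is classical in approximation theory [Zemel, 1981; Demange and Paschos, 1996]. To our knowledge, the best bound previously available for our question comes from rounding. One averages the agents' best bases, reduces to $O(n)$ fractional coordinates [Grandoni et al., 2014], and applies discrepancy rounding [Bansal and Nagarajan, 2016]. This gives $1/n-O(\sqrt n)\,\alpha_i$ on every matroid, which is positive only for $\alpha_i=O(n^{-3/2})$. The multiplicative tail bounds of swap rounding [Chekuri et al., 2010] are relative to the total utility, and not to its excess over the minimum.

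The equitability theorems of [Akrami et al., 2026; Oki and Schwarcz, 2025; Bérczi et al., 2026] balance one weight function over several disjoint bases. We need one base that suits several weight functions.

Several of our tools are borrowed.

- Lemma 1 is an analogue for bases of the theorem of [Alon and Füredi, 1993] on the cube. It rests on a Grassmann–Plücker type identity. [Oki and Schwarcz, 2025] developed a general framework that derives exchange properties from the same signed products of minors, and we claim no novelty for the identity.
- Sorted instances and picking sequences come from [Bouveret and Lemaître, 2016].
- Theorem 2 adapts the local optimality argument of [Fain et al., 2018].
- Theorem 4 uses maximum entropy sampling [Asadpour et al., 2010] and the Bernoulli decomposition of determinantal measures [Hough et al., 2006].

## 3 Matroids

We refer to [Oxley, 2011; Schrijver, 2003] for the standard facts below. Let $\mathcal M=(X,\mathcal F)$ be a matroid with rank function $r$. An *exchange* turns a base $B$ into another base $B-e+f$. A base has maximum weight if and only if no exchange increases its weight.

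Two distinct elements are in the same *connected component* if some circuit contains both. This holds if and only if some exchange replaces one by the other. The bases of $\mathcal M$ are obtained by choosing a base of each component independently.

The matroid is *strongly base orderable* if any two bases $B,B'$ admit a bijection $\pi:B\setminus B'\to B'\setminus B$ such that $(B\setminus I)\cup\pi(I)$ is a base for all $I\subseteq B\setminus B'$. Partition matroids, transversal matroids and matroids whose components have rank at most 2 have this property.

The matroid is *representable in characteristic zero* if it is the column matroid of a matrix over a field of characteristic zero. Equivalently, it is representable over $\mathbb C$. This class contains the graphic, partition, transversal and matching matroids, hence all the examples in [Gourvès et al., 2013].

For a polynomial $Q$ in variables $(x_e)_{e\in X}$, let $Q(B)$ be its value at the incidence vector of $B$.

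**Lemma 1** *Let $\mathcal M$ be representable in characteristic zero, and let $B,B'$ be bases with $|B\setminus B'|=k$. Let $Q$ be an integer polynomial of degree less than $k$ with $Q(B)\neq0$. Then there is a base $C\ne B$ such that $B\cap B'\subseteq C\subseteq B\cup B'$ and $Q(C)\ne0$.*

**Proof.** Contract $B\cap B'$ and delete the elements outside $B\cup B'$. The resulting minor is represented by a matrix $[\,\mathrm{Id}\mid A\,]$. Here $A$ is invertible, with rows indexed by $B\setminus B'$ and columns indexed by $B'\setminus B$. For a set $I$ of rows and a set $J$ of columns with $|I|=|J|$, the set $C_{I,J}=(B\setminus I)\cup J$ is a base if and only if $\det A[I,J]\ne0$. Put
$$\mu(I,J)=(-1)^{|I|}\det A[I,J]\,\det A^{-1}[J,I],$$
so that $\mu(\emptyset,\emptyset)=1$.

Let $D$ and $D'$ be the diagonal matrices with entries $1+s_e$ for $e\in B\setminus B'$, and $1+s_f$ for $f\in B'\setminus B$, where the $s$ are indeterminates. Expanding in principal minors and using the Cauchy–Binet formula gives
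$$\det(\mathrm{Id}-DAD'A^{-1})=\sum_{I,J}\mu(I,J)\prod_{e\in I\cup J}(1+s_e).$$
No entry of the $k\times k$ matrix on the left has a constant term. Hence its determinant has no monomial of degree less than $k$. Comparing coefficients, we get
$$\sum_{I\cup J\supseteq Z}\mu(I,J)=0\qquad\text{for all } Z\subseteq B\triangle B' \text{ with } |Z|<k. \tag{1}$$

As a function of $(I,J)$, the value $Q(C_{I,J})$ is an integer combination of the indicators of $I\cup J\supseteq Z$ with $|Z|<k$. So (1) gives $\sum_{I,J}\mu(I,J)Q(C_{I,J})=0$. The term for $(\emptyset,\emptyset)$ is the nonzero integer $Q(B)$, which is nonzero in the field. Some other term is therefore nonzero, and its set $C_{I,J}$ is the required base. □

## 4 The model

An instance consists of a matroid $\mathcal M$, a set $N=\{1,\dots,n\}$ of agents with $n\ge2$, and additive utilities $u_i:X\to\mathbb R$. Negative values are allowed, so costs are covered.

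Let $B_i^+$ and $B_i^-$ be a best and a worst base for agent $i$, and let $R_i=u_i(B_i^+)-u_i(B_i^-)$. We assume $R_i>0$, since otherwise she is indifferent. Let $\delta_i$ be the largest change of $u_i$ caused by one exchange. We define
$$z_i(B)=\frac{u_i(B)-u_i(B_i^-)}{R_i}\in[0,1],\qquad \alpha_i=\frac{\delta_i}{R_i}\in(0,1].$$
We seek a base $B$ for which every $z_i(B)$ is large in terms of $n$ and $\alpha_i$.

To encode indivisible goods, take a path with one edge per good and replace each edge by $n$ parallel copies. Choosing copy $i$ gives the good to agent $i$, and only she values that copy. Then $u_i(B_i^-)=0$, so $z_i$ and $\alpha_i$ are the usual normalized utility and largest value.

For $S\subseteq X$ and a base $B$, let $g_S(B)=r(S)-|B\cap S|$. This is the amount by which $|B\setminus S|$ exceeds its minimum over all bases.

**Lemma 2** *For each agent $i$, there are sets $S_1,\dots,S_d$ and positive numbers $\ell_1,\dots,\ell_d$ with sum 1 such that every base $B$ satisfies*
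$$z_i(B)/\alpha_i=\sum_{l=1}^d \ell_l\, g_{S_l}(B).$$

**Proof.** Subtract from $u_i$ its minimum on each component, and divide by $\delta_i$. This does not change $z_i$. The resulting function $w$ takes values $0=v_0<\dots<v_d=1$, because $\delta_i$ is the largest difference of utilities within a component.

Put $S_l=\{e:w(e)<v_l\}$ and $\ell_l=v_l-v_{l-1}$. Then $w(B)=\sum_l\ell_l|B\setminus S_l|$, which is a constant plus $\sum_l\ell_lg_{S_l}(B)$. The base built greedily in increasing order of $w$ makes every $g_{S_l}$ zero. So this sum equals $w(B)-w(B_i^-)=z_i(B)/\alpha_i$. □

## 5 Technical results

We first recall the two known functions. Put $m_p=(p+1)n-1$ for $p\ge0$.

**Definition 1** *[Hill, 1987] We have $V_n(x)=0$ for $x\ge 1/(n-1)$. For $p\ge1$ and $1/m_p\le x\le 1/m_{p-1}$,*
$$V_n(x)=\min\{\,p/m_p,\ 1-p(n-1)x\,\}.$$

The two terms are equal at $x=(p+1)/(pm_p)$. Thus $V_n$ is constant on the open interval $J_p=\big(1/m_p,\ (p+1)/(pm_p)\big)$.

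**Definition 2** *[Gourvès et al., 2013] Outside the intervals $J_p$ we have $W_n=V_n$. For $x\in J_p$,*
$$W_n(x)=\min\left\{\frac{p(1-px)}{m_p-p-1},\ \frac{p(x+p-1)}{(p-1)m_p+1}\right\}>V_n(x).$$

We use two published results on indivisible goods with additive utilities, where agent $i$ has total value 1 and largest value $\alpha_i$. Some allocation gives every agent at least $V_n(\alpha_i)$ [Markakis and Psomas, 2011]. Some allocation even gives every agent at least $W_n(\alpha_i)$ [Gourvès et al., 2013, Theorem 1].

**Property 1** *For $0<x\le1/(n-1)$ we have $0\le V_n(x)-L_n(x)\le(n-1)x^2$. Moreover, $V_n(1/m_p)=L_n(1/m_p)$ for all $p\geq0$.*

**Proof.** Both functions equal $p/m_p$ at $1/m_p$. On $[1/m_p,1/m_{p-1}]$, their difference increases along $J_p$ and then decreases to zero. On the closure of $J_p$, it equals
$$\frac{n-1}{n}\Big(x-\frac1{m_p}\Big)\le\frac{(n-1)x}{n(p+1)}\le(n-1)x^2. \qquad\square$$

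### 5.1 No guarantee exceeds $V_n$

**Theorem 1** *For every $n\ge2$ and $\alpha\in(0,1]$, there is an instance with $\alpha_i=\alpha$ for all $i$ in which every base $B$ satisfies $\min_i z_i(B)\le V_n(\alpha)$. Its matroid is graphic and strongly base orderable, and each utility takes at most four values.*

**Proof.** The first two cases are classical examples with indivisible goods and identical agents.

**Case 1:** $\alpha\ge1/(n-1)$. Take $\lfloor1/\alpha\rfloor$ goods of value $\alpha$, and one good for the remainder if there is one. There are at most $n-1$ goods, so some agent gets nothing.

**Case 2:** $(p+1)/(pm_p)\le\alpha\le1/(pn-1)$ for some $p\geq1$. Take $pn-1$ goods of value $\alpha$, and split the remaining value into equal goods worth at most $\alpha$. Some agent receives at most $p-1$ of the first goods. She gets at most $(p-1)\alpha+1-(pn-1)\alpha=V_n(\alpha)$.

**Case 3:** $\alpha\in J_p$. Put $\beta=1/m_p$ and $\sigma=\alpha-\beta$, so that $0<\sigma<\beta$.

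For each $i\in\{1,\dots,n-1\}$, let $j=i+1$ and build a triangle $G_i$. Its first side consists of parallel edges $e_1,\dots,e_n$. Its second side consists of parallel edges $f_1,\dots,f_n$. Its third side is a single edge $c$. With $[\cdot]$ denoting an indicator, the utilities of agent $k$ are
$$u_k(e_l)=\beta[k=l]+\sigma[k=j],\qquad u_k(f_l)=\beta[k=l]+\sigma[k=i],\qquad u_k(c)=\sigma[k\in\{i,j\}].$$
The table lists the spanning trees of $G_i$ with their utility for agent $k$, after subtracting the constant $\sigma[k\in\{i,j\}]$.

| Tree | Utility above the constant |
|---|---|
| $\{e_l,f_h\}$ | $\beta[k=l]+\beta[k=h]$ |
| $\{e_l,c\}$ | $\beta[k=l]+\sigma[k=j]$ |
| $\{f_h,c\}$ | $\beta[k=h]+\sigma[k=i]$ |

So every tree hands out two tokens. Each token goes to one agent and is worth at most $\beta$. For every agent, the minimum in the table is 0 and the maximum is $2\beta$.

Agents $i$ and $j$ have the values $0,\sigma,\beta,\beta+\sigma$ on $G_i$, and the other agents have the values $0,\beta$. Replacing $\{e_j,c\}$ by $\{f_i,c\}$ gains $\beta+\sigma=\alpha$ for agent $i$. Replacing $\{f_i,c\}$ by $\{e_j,c\}$ gains $\alpha$ for agent $j$.

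Join $G_1,\dots,G_{n-1}$ in a chain through cut vertices. Append $m_p-2(n-1)\ge1$ ordinary goods, each worth $\beta$ to every agent. All components of the matroid have rank at most 2. Every agent $k$ has $R_k=m_p\beta=1$ and $\delta_k=\alpha$.

A spanning tree hands out $m_p=(p+1)n-1$ tokens in total, counting one per ordinary good. Some agent receives at most $p$ tokens, so she gets at most $p\beta=V_n(\alpha)$. □

This does not contradict [Gourvès et al., 2013], whose normalization counts the subtracted constants as utility.

### 5.2 Strongly base orderable matroids

**Theorem 2** *Let $\mathcal M$ be strongly base orderable, with arbitrary utilities.*

*(a) Some base $B$ satisfies $z_i(B)\ge L_n(\alpha_i)$ for all $i\in N$.*

*(b) If $n=2$, some base $B$ satisfies $z_i(B)\ge V_2(\alpha_i)$ for $i=1,2$.*

**Proof.** (a) Let $F_j=z_j/\alpha_j$. It is nonnegative on bases, and an exchange changes it by at most 1. For $x\ge0$ put
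$$H(x)=\sum_{l\ge1}\Big(\frac1l-\frac1{l+x}\Big).$$
This function is increasing and concave, with $H(0)=0$ and $H(x+1)-H(x)=1/(x+1)$. Let $B$ be a base maximizing $\Phi(B)=\sum_jH(F_j(B))$.

Fix an agent $i$, and let $\pi$ be the bijection for $B$ and $B_i^+$. For $e\in B\setminus B_i^+$, put $B_e=B-e+\pi(e)$ and $d_j(e)=F_j(B_e)-F_j(B)$.

Since $B_i^+-\pi(e)+e$ is a base, we have $0\le d_i(e)\le1$. These numbers sum to $1/\alpha_i-F_i(B)$. By concavity,
$$\sum_e\big(H(F_i(B_e))-H(F_i(B))\big)\ge\frac{1/\alpha_i-F_i(B)}{F_i(B)+1}. \tag{2}$$

Now let $j\ne i$. We claim that
$$\sum_e\big(H(F_j(B))-H(F_j(B_e))\big)\le1. \tag{3}$$
Write $x=F_j(B)$ and $\lambda(e)=\max\{0,-d_j(e)\}$. Performing all the exchanges with $\lambda(e)>0$ gives a base, so $\sum_e\lambda(e)\le x$. If $x=0$, then (3) is clear.

Otherwise put $s=\min\{1,x\}$. Since $\lambda(e)\le s$, concavity gives
$$H(x)-H(x-\lambda(e))\le\frac{\lambda(e)}s\big(H(x)-H(x-s)\big).$$
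So the left side of (3) is at most $(x/s)(H(x)-H(x-s))$. This equals 1 if $x\ge1$, and $H(x)\le1$ if $x<1$. The claim follows.

By the choice of $B$, we have $\sum_e(\Phi(B_e)-\Phi(B))\le0$. Hence (2) and (3) give
$$1/\alpha_i-F_i(B)\le(n-1)(F_i(B)+1),$$
which is $z_i(B)\ge L_n(\alpha_i)$.

(b) Take the bijection from $B_2^+$ to $B_1^+$, and regard each of its exchanges as a good. Agent 1 values the good at the increase of $z_1$, and agent 2 values it at the decrease of $z_2$. By the optimality of $B_1^+$ and $B_2^+$, the values of agent $i$ lie in $[0,\alpha_i]$. Their totals are $1-z_1(B_2^+)$ and $1-z_2(B_1^+)$.

Complete the total of each agent $i$ to 1 with dummy goods, each worth at most $\alpha_i$ to her and nothing to the other agent. Since $V_2$ is nonincreasing, some allocation gives each agent at least $V_2(\alpha_i)$.

Starting from $B_2^+$, perform the exchanges allocated to agent 1. In the resulting base, $z_i$ equals the value of the exchanges allocated to $i$ plus the value of all her dummy goods. It is thus at least $V_2(\alpha_i)$. □

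By Theorems 1 and 2, the best guarantee for two agents on these matroids is exactly $V_2$. By Property 1, the best guarantee for $n$ agents lies between $V_n(\alpha)-(n-1)\alpha^2$ and $V_n(\alpha)$, and equals $V_n(\alpha)$ at every $\alpha=1/m_p$.

### 5.3 Utilities for which $W_n$ survives

**Definition 3** *The utility of agent $i$ is* itemized *if there are pairwise disjoint sets $T_{i,c}\subseteq X$ and numbers $\gamma_{i,c}>0$ such that every base $B$ satisfies*
$$z_i(B)=\sum_c\gamma_{i,c}\,y_{i,c}(B),\qquad\text{where}\quad y_{i,c}(B)=|B\cap T_{i,c}|-\min_{B'\text{ base}}|B'\cap T_{i,c}|.$$
*Her* item list *$a_i^1\ge a_i^2\ge\cdots$ contains $y_{i,c}(B_i^+)$ copies of $\gamma_{i,c}$ for each $c$, followed by zeros.*

Two kinds of utilities are itemized.

- A utility with at most two values on each connected component. Take one set for each component with two values, made of the elements with the larger value. This covers agents who approve or reject each element.
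- A nonnegative utility for which some base has utility zero. Take the singletons of positive utility. This covers indivisible goods.

**Lemma 3** *The item list of an itemized utility has sum 1, and $a_i^1=\alpha_i$.*

**Proof.** The sum is $z_i(B_i^+)=1$. Discard the sets for which $y_{i,c}$ is identically zero. Let $\gamma$ be the largest remaining coefficient, and let $U$ be the union of the sets with coefficient $\gamma$. An exchange changes $z_i$ by at most $\gamma$.

Suppose that a base $B$ has $y_{i,c}(B)=0$ for all the sets forming $U$. Then $|B\cap U|$ is not maximum, so some exchange adds an element of $U$ and removes an element outside $U$. This exchange increases $z_i$. Hence $B\ne B_i^+$, which shows that $a_i^1=\gamma$.

At $B=B_i^-$, all the $y_{i,c}$ are zero and none can decrease. The exchange above then gains exactly $\gamma$. So $\alpha_i=\gamma$. □

The *sorted instance* associated with the item lists is the instance of indivisible goods in which good $x$ is worth $a_i^x$ to agent $i$.

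**Theorem 3** *Let $\mathcal M$ be representable in characteristic zero, and let all utilities be itemized. For every allocation $(A_1,\dots,A_n)$ of the sorted instance, some base $B$ satisfies*
$$z_i(B)\ge\sum_{x\in A_i}a_i^x\qquad\text{for all } i\in N.$$
*In particular, some base gives every agent at least $W_n(\alpha_i)$.*

**Proof.** We maintain a base $B$ and nonnegative integers $h_{j,c}$, called claims, such that
$$y_{j,c}(B)\ge h_{j,c}\qquad\text{for all } j,c. \tag{4}$$
Initially $B$ is arbitrary and all claims are zero.

We process the goods $x=1,2,\dots$ in order. Let $i$ be the owner of $x$. If $a_i^x=0$, we do nothing. Otherwise we increase by one a claim $h_{i,c}$ with $\gamma_{i,c}\ge a_i^x$, changing $B$ if necessary to preserve (4). At the end,
$$z_i(B)\ge\sum_c\gamma_{i,c}h_{i,c}\ge\sum_{x\in A_i}a_i^x.$$
It remains to show that each step is possible.

Consider a step with $a_i^x>0$, and put
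$$K=\{c:\gamma_{i,c}\ge a_i^x\},\qquad U=\bigcup_{c\in K}T_{i,c},\qquad y=\sum_{c\in K}y_{i,c},\qquad h=\sum_ch_{i,c}.$$
The item list is sorted, so all previous claims of agent $i$ have indices in $K$. By the definition of the list, $y(B_i^+)\ge x$. For a base $C$, the value $y(C)$ is $|C\cap U|$ minus a constant. By (4), $y(B)\ge h$.

**Case 1:** $y(B)>h$. Some $c\in K$ has $y_{i,c}(B)>h_{i,c}$, and we increase this claim.

**Case 2:** $y(B)=h$. Extend $B\cap U$ to a maximal independent subset of $U$, and complete it to a base $B'$ with elements of $B$. Then $B\cap U\subseteq B'$ and $B'\setminus B\subseteq U$. Moreover,
$$|B'\setminus B|=r(U)-|B\cap U|\ge y(B_i^+)-y(B)\ge x-h. \tag{5}$$

Each $y_{j,c}$ is an affine function of the incidence vector, with integer coefficients. Define
$$Q=\prod_{j\ne i}\ \prod_c\ \prod_{l=0}^{h_{j,c}-1}(y_{j,c}-l).$$
On bases, the $y_{j,c}$ take nonnegative integer values. So a base $C$ has $Q(C)\ne0$ if and only if it satisfies all the claims of the agents other than $i$. In particular, $Q(B)\ne0$.

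The claims made so far total at most $x-1$, so $\deg Q\le x-1-h$. By (5) and Lemma 1, there is a base $C\ne B$ with $B\cap B'\subseteq C\subseteq B\cup B'$ and $Q(C)\ne0$.

This base contains $B\cap U$, so it also satisfies the claims of agent $i$. The set $C\setminus B$ is a nonempty subset of $U$, so $y(C)>h$. We replace $B$ by $C$ and proceed as in Case 1.

For the last statement, Lemma 3 shows that agent $i$ has total value 1 and largest value $\alpha_i$ in the sorted instance. We take the allocation given by [Gourvès et al., 2013]. □

The first statement of Theorem 3 cannot be improved for any profile of item lists. Indeed, the sorted instance is itself a graphic instance with those lists.

Allocating the goods of the sorted instance in turn gives the following consequence.

**Corollary 1** *Let $\mathcal M$ be representable in characteristic zero, and let $S_1,\dots,S_n$ be arbitrary subsets of $X$. Some base $B$ satisfies*
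$$g_{S_i}(B)\ge\Big\lfloor\frac1n\max_{B'\text{ base}}g_{S_i}(B')\Big\rfloor\qquad\text{for all } i.$$

**Proof.** Let $R_i$ be the maximum in the statement. If $R_i>0$, give agent $i$ the indicator of $X\setminus S_i$ as her utility. Her list consists of $R_i$ items of value $1/R_i$, and she receives at least $\lfloor R_i/n\rfloor$ of them. Agents with $R_i=0$ need nothing and are skipped. □

**Example 1** *Take the complete graph on $\{a,b,c,d\}$. Agent 1 approves the edges at $b$, agent 2 approves the edges at $c$, and agent 3 approves $ac,ad,bd$. The path $B=\{ab,bc,cd\}$ puts agents 1 and 2 one unit above their minimum, and is a worst tree for agent 3.*

*Each of the seven exchanges available at $B$ makes $b$ or $c$ a leaf. So no single exchange helps agent 3 without sending another agent to her minimum. However, $Q=(\deg b-1)(\deg c-1)$ has degree 2, and the best tree of agent 3 differs from $B$ in three edges. Lemma 1 promises another tree with $Q\neq0$. It is $\{ac,bc,bd\}$, which puts all three agents above their minimum.*

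### 5.4 Arbitrary utilities in characteristic zero

**Theorem 4** *Let $\mathcal M$ be representable in characteristic zero, with arbitrary utilities.*

*(a) Some base $B$ satisfies $z_i(B)>0$ for every agent with $\alpha_i<1/(n-1)$.*

*(b) Some base $B$ satisfies $z_i(B)\ge\dfrac1n-\sqrt{\dfrac{2\alpha_i\ln n}{n}}$ for all $i\in N$.*

By Theorem 1, statement (a) fails when $\alpha_i=1/(n-1)$ is allowed.

**Proof.** (a) Let $\alpha_i<1/(n-1)$. Lemma 2 gives $\sum_l\ell_lg_{S_l}(B_i^+)=1/\alpha_i>n-1$. Hence one of her sets $S_l$ has $g_{S_l}(B_i^+)\ge n$. Choose such a set for each of these agents, and the empty set for the others. Corollary 1 gives a base $B$ with $g_{S_l}(B)\ge1$ for each such set. By Lemma 2, $z_i(B)>0$.

(b) Let $F_i=z_i/\alpha_i$, viewed as an affine function of the incidence vector, and let $t_i=1/(n\alpha_i)$. The average $\bar x$ of the incidence vectors of $B_1^+,\dots,B_n^+$ satisfies $F_i(\bar x)\ge t_i$.

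Represent $\mathcal M$ by a complex matrix $A$ of full row rank, and let $A_S$ be its submatrix with columns $S$. For $\theta\in\mathbb R^X$, draw a base $B$ with probability proportional to $|\det A_B|^2e^{\theta(B)}$.

*The mean.* The smooth function
$$\Psi(\theta)=\ln\sum_B|\det A_B|^2e^{\theta(B)}-\theta\cdot\bar x$$
is bounded below, because some base has $\theta(B)\ge\theta\cdot\bar x$. For $\eta>0$, its gradient has norm at most $\eta$ at a minimizer of $\Psi(\theta)+\eta\sqrt{1+\|\theta\|^2}$. This gradient is the mean incidence vector of $B$ minus $\bar x$. So for every $\varepsilon>0$ we can choose $\theta$ with $\mathbb EF_i(B)\ge t_i-\varepsilon$ for all $i$.

*One set.* Multiply each column $f$ of $A$ by $e^{\theta_f/2}$, and apply row operations so that $AA^*=\mathrm{Id}$. The probability of $B$ is now $|\det A_B|^2$.

For $S\subseteq X$, the matrix $P=A_SA_S^*$ has exactly $r(S)$ nonzero eigenvalues $\lambda_1,\dots,\lambda_{r(S)}$, all in $(0,1]$. By the Cauchy–Binet formula,
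$$\mathbb E\,q^{|B\cap S|}=\det(\mathrm{Id}-P+qP)=\prod_{k=1}^{r(S)}(1-\lambda_k+q\lambda_k).$$
Thus $g_S(B)$ is distributed as a sum of independent Bernoulli variables with means $1-\lambda_k$. For $s\ge0$, it follows that
$$\mathbb E\,e^{-sg_S(B)}\le\exp\big(-(1-e^{-s})\,\mathbb Eg_S(B)\big). \tag{6}$$

*One agent.* By Lemma 2, $F_i$ is a convex combination of functions $g_S$. Hölder's inequality therefore extends (6) to $F_i$.

Fix numbers $\Delta_i>\sqrt{2t_i\ln n}$. We use Markov's inequality, the bounds $s-s^2/2\le1-e^{-s}\le1$, and $s=\Delta_i/t_i$. They give
$$\Pr\big(F_i(B)\le t_i-\Delta_i\big)\le\exp\big(-s\Delta_i+s^2t_i/2+\varepsilon\big)=\exp\Big(-\frac{\Delta_i^2}{2t_i}+\varepsilon\Big).$$
For small $\varepsilon$, this is less than $1/n$ for every $i$. So some base has $F_i(B)>t_i-\Delta_i$ for all $i$.

There are finitely many bases, so we may let each $\Delta_i$ decrease to $\sqrt{2t_i\ln n}$. Multiplying by $\alpha_i$ gives the result. □

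## 6 Discussion

Measured from the worst base, the guarantee $W_n$ holds in characteristic zero with two utility values per component. With four values it fails on a chain of triangles, at every $\alpha$ for which it improves on $V_n$. For indivisible goods, a large $\alpha_i$ signals a good that the agent could receive in one piece. In the triangles of Theorem 1, the largest exchange spans two tokens that can go to different agents, so it gives her no such advantage.

Three questions remain open.

1. Can $V_n(\alpha_i)$ be guaranteed on every matroid, for arbitrary utilities? We prove this only in the cases of Theorem 2. Even for spanning trees, we do not know whether $L_n(\alpha_i)$ can be guaranteed for arbitrary utilities.
2. Does Corollary 1 hold for all matroids? Our proof needs both a representation and characteristic zero.
3. Can the base of Theorem 3 be found in polynomial time? Unlike the algorithm of [Gourvès et al., 2013], Lemma 1 gives no efficient procedure.
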